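\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\CondG}{CondG}

\begin{document}
\title{A short convergence proof for the Newton conditional gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local convergence theorem of
Gon\c calves and Melo for the Newton conditional gradient method. The main
observation is that the absolute value of the Newton map of every majorant
function is monotone. Each iteration therefore maps a whole feasible ball
around the solution into an explicit smaller ball, and a single induction
gives well-definedness, convergence and the scalar error bound. The
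conditional gradient procedure enters only through its stopping test,
evaluated at the solution. The proof also removes one hypothesis from the
scalar error bound and allows tolerances twice as large.
\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; Newton method;
conditional gradient method; majorant condition; local convergence.

\section{Introduction}\label{sec:int}

This paper concerns the constrained nonlinear system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
in which $C\subset\R^n$ is convex and compact and $F$ is a continuously
differentiable map from an open set $\Omega\supset C$ into $\R^n$.
Gon\c calves and Melo \cite{GM} introduced the Newton conditional gradient
(Newton-CondG) method for \eqref{eq:p}. It takes a Newton step and then
restores feasibility by an approximate projection, computed with the
Frank--Wolfe method \cite{FW}. Their main result \cite[Theorem~6]{GM} gives,
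under a majorant condition, a convergence radius, convergence rates, and a
scalar sequence $\{t_k\}$ that bounds the errors.

The proof in \cite{GM} uses five auxiliary results. One of them compares two
runs of the conditional gradient (CondG) procedure, and another is deferred to
three lemmas of Ferreira and Gon\c calves \cite{FG}. As in Ferreira's analysis
of Newton's method \cite{F}, the scalar sequence and the iterates are treated
separately, each by an induction and a limit argument. A third induction then
compares them, under an additional hypothesis {\bf h3}. Gon\c calves and
Oliveira \cite{GO} treat inexact Newton-like steps with the same lemmas, and
leave $\{t_k\}$ to a remark. De Oliveira and Ferreira \cite{OF} work under
different hypotheses, with an extension of the same comparison lemma. A sharper
form of that lemma is derived in \cite[Proposition~1]{GGO} from the
nonexpansiveness of the exact projection.

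We prove the whole theorem with one scalar identity, one lemma and one
induction. There are two reasons why the rest can be dropped.
\begin{itemize}
\item The Newton map $n_f$ of a majorant function always has nondecreasing
absolute value. So the errors can be bounded by $\{t_k\}$ from the start,
without {\bf h3}. This bound already shows that the iterates exist, stay in the
ball and converge. Two of the three inductions and both limit arguments
disappear.
\item The solution is feasible, so it can be inserted directly into the stopping
test of CondG. No second run of the procedure and no nonexpansiveness property
is needed.
\end{itemize}

The remaining ingredients are known. The estimate for a pure Newton step is the
classical one \cite{F,FG}, and we prove it in full. The length of the step is
bounded by the triangle inequality, as in \cite{OF}. The integral formula for
$n_f$ appears in the proof of \cite[Proposition~7]{FG}, where it is used for
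convex $f'$. Following a family of regions indexed by a scalar iteration is the
idea of Kantorovich's majorant principle in the form given by Ferreira and
Svaiter \cite{FS}; in the local theory, \cite[Lemma~9]{F} obtains an estimate on
balls from {\bf h3}. Testing an inexact projection against one feasible point
is common in first-order methods (see, e.g., \cite{AFP,LZ}), and the constant we
obtain in this way is that of \cite{GGO}. Our contribution is the shorter
argument and the error bound without {\bf h3}, which to our knowledge is new.

Section~\ref{sec:pre} contains the scalar identity.
Section~\ref{sec:main} recalls the method and proves the theorem.
Section~\ref{sec:special} applies it under H\"older-like and Smale conditions.

\vspace{2mm}
\noindent{\bf Notation and basic assumptions:}
We fix a point $x_*\in C$ at which $F(x_*)=0$ and the Jacobian $F'(x_*)$ is
invertible. We write $\langle\cdot,\cdot\rangle$ for the inner product of
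$\R^n$, $\|\cdot\|$ for the induced vector and operator norms, and $B(a,\delta)$
for an open ball. Cited results are numbered as in the arXiv versions.

\section{Preliminary results}\label{sec:pre}

Let $R\in(0,+\infty]$, and let $f:[0,R)\to\R$ be continuously differentiable
with
\begin{itemize}
\item[{\bf h1.}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ strictly increasing.
\end{itemize}
Then $\nu:=\sup\{t\in[0,R):f'(t)<0\}$ is positive, and $f'<0$ on $[0,\nu)$.
On this interval define
\[
n_f(t):=t-\frac{f(t)}{f'(t)},\qquad
q(t):=\int_0^1\left(\frac{f'(\tau t)}{f'(t)}-1\right)d\tau .
\]
The function $q$ is continuous, since its integrand is jointly continuous, and
$q(0)=0$.

\begin{proposition}\label{pr:mono}
On $[0,\nu)$ we have $|n_f(t)|=t\,q(t)$, and this function is nondecreasing.
\end{proposition}
\begin{proof}
Since $f(0)=0$,
\[
-n_f(t)=\int_0^t\left(\frac{f'(s)}{f'(t)}-1\right)ds=t\,q(t).
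\]
As $f'$ is negative and increasing, the integrand is nonnegative for $s\le t$
and increases with $t$.
\end{proof}

Fix $\lambda\in[0,1)$. Because $q(t)=|n_f(t)|/t$ for $t>0$, the radius $\rho$ of
\cite{GM} is
\begin{equation}\label{eq:rho}
\rho:=\sup\{\delta\in(0,\nu):(1+\lambda)q(t)+\lambda<1
\text{ for all }t\in(0,\delta)\}.
\end{equation}
It is positive, because $q$ is continuous and $q(0)=0$.

\section{The method and its convergence analysis}\label{sec:main}

We first recall the method of \cite{GM} and then analyze it.

\subsection{The Newton-CondG method}

The data are a point $x_0\in C$ and tolerances $\theta_k\ge0$.

\medskip\hrule\medskip
\noindent{\bf Newton-CondG method.} For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise put
$y_k=x_k-F'(x_k)^{-1}F(x_k)$.
\item[Step 2.] Put $x_{k+1}=\CondG(y_k,x_k,\theta_k\|y_k-x_k\|^2)$.
\end{description}
\noindent{\bf Procedure $\CondG(y,x,\varepsilon)$.} Start from $z_1=x$. For
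$j=1,2,\dots$:
\begin{description}
\item[P1.] Find a maximizer $u_j$ of $\langle z_j-y,z_j-u\rangle$ over $u\in C$,
and call the maximum $g_j$.
\item[P2.] Return $z_j$ if $g_j\le\varepsilon$. Otherwise put
$z_{j+1}=z_j+\alpha_j(u_j-z_j)$, where
$\alpha_j=\min\{1,g_j/\|u_j-z_j\|^2\}$.
\end{description}
\hrule\medskip

All we use about the output $z=\CondG(y,x,\varepsilon)$ is that it passes the
stopping test:
\begin{equation}\label{eq:test}
z\in C,\qquad \langle z-y,z-u\rangle\le\varepsilon\quad\text{for all }u\in C.
\end{equation}

\begin{remark}
Two matters of termination are left implicit in \cite{GM}.

(a) The procedure stops whenever $\varepsilon>0$. Indeed,
$\alpha_j\|u_j-z_j\|^2\le g_j$ gives
\[
\|z_j-y\|^2-\|z_{j+1}-y\|^2\ge\alpha_jg_j
\ge\min\{g_j,\;g_j^2/(\operatorname{diam}C)^2\},
\]
so an infinite run forces $g_j\to0$ and $\varepsilon=0$. For such a run we take
a cluster point of $\{z_j\}$ as the output. It satisfies \eqref{eq:test} with
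$\varepsilon=0$, that is, it is the projection of $y$ onto $C$.

(b) If the method stops at $x_k$, we continue the sequence as a constant.
Steps 1 and 2 would do the same if the instruction to stop were ignored, since
$\CondG(x_k,x_k,0)=x_k$. So this case needs no separate treatment. A quotient
$0/0$ of errors is read as $0$.
\end{remark}

\subsection{Convergence of the Newton-CondG method}

Put
\[
\kappa=\kappa(\Omega,R):=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\},\qquad
r:=\min\{\rho,\kappa\}.
\]
The hypothesis of \cite{GM} is that $f$ is a \emph{majorant function} for $F$:
\begin{itemize}
\item[{\bf A1.}] $f$ satisfies {\bf h1}, {\bf h2} and, for all
$x\in B(x_*,\kappa)$ and $\tau\in[0,1]$,
\end{itemize}
\begin{equation}\label{eq:maj}
\big\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\big\|
\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|).
\end{equation}

The next lemma says where one iteration sends the feasible ball of radius $t$.

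\begin{lemma}\label{lem:ball}
Assume {\bf A1}. Let $x\in C$, $\|x-x_*\|\le t<r$ and $\sqrt\theta\le\sigma$.
Then $F'(x)$ is invertible, and the points $y=x-F'(x)^{-1}F(x)$ and
$z=\CondG(y,x,\theta\|y-x\|^2)$ satisfy
\[
\|z-x_*\|\le(1+\sigma)|n_f(t)|+\sigma t .
\]
\end{lemma}
\begin{proof}
Translating the variable and multiplying $F$ by $F'(x_*)^{-1}$ preserve the
Newton step, \eqref{eq:test} and \eqref{eq:maj}. So we may assume that $x_*=0$
and $F'(0)=I$. Write $e=\|x\|$.

By \eqref{eq:maj} with $\tau=0$ we have $\|F'(x)-I\|\le1-|f'(e)|$, and so
$\|F'(x)v\|\ge|f'(e)|\,\|v\|$ for every $v$. Thus $F'(x)$ is invertible. Apply
this lower bound and \eqref{eq:maj} to the two ends of
\[
F'(x)y=F'(x)x-F(x)=\int_0^1[F'(x)-F'(\tau x)]\,x\,d\tau .
\]
With Proposition~\ref{pr:mono}, this gives
\begin{equation}\label{eq:newton}
\|y\|\le e\int_0^1\frac{f'(e)-f'(\tau e)}{|f'(e)|}\,d\tau
=e\,q(e)\le|n_f(t)|.
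\end{equation}
If $\|z\|\le\|y\|$, we are done. Otherwise, the Cauchy--Schwarz inequality and
\eqref{eq:test} with $u=x_*=0$ yield
\[
(\|z\|-\|y\|)^2\le\|z\|\,(\|z\|-\|y\|)\le\langle z-y,z\rangle
\le\sigma^2\|y-x\|^2 .
\]
Hence $\|z\|\le\|y\|+\sigma(\|y\|+t)$, and \eqref{eq:newton} finishes the proof.
\end{proof}

We come to the main result. For $\{\theta_k\}\subset[0,\lambda^2/2]$, the choice
$\sigma_k=\sqrt{2\theta_k}$ gives every assertion of \cite[Theorem~6]{GM}, with
the same radius, the same constants and the same sequence $\{t_k\}$.

\begin{theorem}\label{th:main}
Assume {\bf A1}. Let $x_0\in C\cap B(x_*,r)\setminus\{x_*\}$, and let
$\sqrt{\theta_k}\le\sigma_k\le\lambda$ for all $k$. Then the Newton-CondG
sequence $\{x_k\}$ and the scalar sequence
\[
t_0=\|x_0-x_*\|,\qquad t_{k+1}=(1+\sigma_k)|n_f(t_k)|+\sigma_kt_k
\]
are well defined, and there is $c\in[0,1)$ such that
\begin{equation}\label{eq:bound}
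x_k\in C,\qquad\|x_k-x_*\|\le t_k\le c^kt_0\qquad\text{for all }k\ge0.
\end{equation}
In particular, $\{x_k\}$ lies in $C\cap B(x_*,r)$ and converges to $x_*$.
Moreover,
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}
\le\limsup_{k\to\infty}\sigma_k .
\end{equation}
If in addition, for some $p\in[0,1]$,
\begin{itemize}
\item[{\bf h3.}] $|n_f(t)|/t^{p+1}$ is strictly increasing on $(0,\nu)$,
\end{itemize}
then, for all $k\ge0$,
\begin{equation}\label{eq:rate}
\|x_{k+1}-x_*\|\le(1+\lambda)\frac{|n_f(t_0)|}{t_0^{p+1}}\|x_k-x_*\|^{p+1}
+\lambda\|x_k-x_*\|.
\end{equation}
\end{theorem}
\begin{proof}
Write $e_k=\|x_k-x_*\|$. Let $c$ be the maximum of the continuous function
$(1+\lambda)q+\lambda$ on $[0,t_0]$. Since $t_0<\rho$ and $q(0)=0$,
\eqref{eq:rho} gives $c<1$.

Statement \eqref{eq:bound} holds for $k=0$. If it holds for $k$, then
$t_k\le t_0<r$. So Lemma~\ref{lem:ball} with $t=t_k$ shows that $x_{k+1}\in C$
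is defined and that
\[
e_{k+1}\le t_{k+1}=[(1+\sigma_k)q(t_k)+\sigma_k]\,t_k\le c\,t_k\le c^{k+1}t_0 .
\]
This proves \eqref{eq:bound}. The same lemma with $t=e_k$ gives
\[
e_{k+1}\le(1+\lambda)|n_f(e_k)|+\sigma_ke_k .
\]
Now \eqref{eq:limsup} follows because $|n_f(e_k)|=e_kq(e_k)$ and $q(e_k)\to0$.
Inequality \eqref{eq:rate} follows because {\bf h3} and $e_k\le t_0$ give
$|n_f(e_k)|\le|n_f(t_0)|\,(e_k/t_0)^{p+1}$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} is stronger than \cite[Theorem~6]{GM} in two ways. First,
the choice $\sigma_k=\sqrt{\theta_k}$ allows $\theta_k\le\lambda^2$ on the same
ball, and it divides the bound on the asymptotic rate by $\sqrt2$. Second,
$\|x_k-x_*\|\le t_k$ holds without {\bf h3}. That hypothesis is not automatic:
$f(t)=-(t+\log(1+t))/2$ satisfies {\bf h1} and {\bf h2} with $\nu=\infty$, but
$q(t)\to0$ as $t\to\infty$, so {\bf h3} fails for every $p\in[0,1]$.
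\end{remark}

\section{Convergence under H\"older-like and Smale conditions}
\label{sec:special}

For completeness, we specialize Theorem~\ref{th:main} to the two classes of maps
treated in \cite[Section~4]{GM}, with the majorant functions used there.

\begin{corollary}
Let $\kappa=\kappa(\Omega,\infty)$, $K>0$ and $0<p\le1$. Suppose that the left
side of \eqref{eq:maj} is at most $K(1-\tau^p)\|x-x_*\|^p$ for all
$x\in B(x_*,\kappa)$ and $\tau\in[0,1]$. Then Theorem~\ref{th:main}, including
\eqref{eq:rate}, applies with
\[
|n_f(t)|=\frac{pKt^{p+1}}{(p+1)(1-Kt^p)},\qquad
\rho=\left[\frac{(1-\lambda)(p+1)}{K(2p+1-\lambda)}\right]^{1/p}.
\]
\end{corollary}
\begin{proof}
The hypothesis is {\bf A1} for $f(t)=Kt^{p+1}/(p+1)-t$. This function has
$\nu=K^{-1/p}$ and the stated $|n_f|$, so {\bf h3} holds. As $q$ increases from
$0$ to $\infty$ on $[0,\nu)$, the radius $\rho$ is the solution of
$q(\rho)=(1-\lambda)/(1+\lambda)$.
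\end{proof}

\begin{corollary}
Suppose that $F$ is analytic and that
\[
\gamma:=\sup_{m\ge2}\big\|F'(x_*)^{-1}F^{(m)}(x_*)/m!\big\|^{1/(m-1)}
\in(0,\infty).
\]
Then Theorem~\ref{th:main}, including \eqref{eq:rate} for $p=1$, applies with
$\kappa=\kappa(\Omega,1/\gamma)$ and
\[
|n_f(t)|=\frac{\gamma t^2}{2(1-\gamma t)^2-1},\qquad
\rho=\frac{5-3\lambda-\sqrt{(5-3\lambda)^2-8(1-\lambda)^2}}
{4(1-\lambda)\gamma}.
\]
\end{corollary}
\begin{proof}
Take $f(t)=t/(1-\gamma t)-2t$ on $[0,1/\gamma)$, and let $e=\|x-x_*\|<\kappa$.
The Taylor series of $F'$ at $x_*$ converges on the segment from $x_*$ to $x$,
and by analyticity it represents $F'$ there. So the left side of \eqref{eq:maj}
is at most
\[
\sum_{m\ge2}m(\gamma e)^{m-1}(1-\tau^{m-1})=f'(e)-f'(\tau e),
\]
and {\bf A1} holds. This $f$ has $\nu=(1-1/\sqrt2)/\gamma$ and the stated
$|n_f|$, so {\bf h3} holds with $p=1$. As before,
$q(\rho)=(1-\lambda)/(1+\lambda)$. Thus $\gamma\rho$ is the smaller root of
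$2(1-\lambda)w^2-(5-3\lambda)w+1-\lambda=0$.
\end{proof}

\section*{Conclusion}

The local theory of the Newton-CondG method follows from one statement: an
iteration maps the feasible ball of radius $t$ about $x_*$ into that of radius
$(1+\sqrt\theta)|n_f(t)|+\sqrt\theta\,t$. Taking $t=t_k$ gives well-definedness,
convergence and the scalar bound, and taking $t=\|x_k-x_*\|$ gives the rates.
Since \eqref{eq:test} is used only at $u=x_*$, the proof covers any other way of
restoring feasibility that satisfies this one inequality.

\end{document}
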